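\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Queue Feedback in Single-Link RCP with Arbitrary Round Trip Times: A Sharp Stability Limit for Small Rate Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonlinear fluid model of the Rate Control Protocol (RCP) at a single link, with rate gain $a>0$, queue gain $\beta>0$, constant round trip times, and a queue that cannot become negative. If the constraint on the queue is dropped, the known stability condition for a common round trip time requires $\beta<a$. We determine how far this can be improved, as $a\to0$, when the constraint is kept and the round trip times are arbitrary. The threshold is $\beta=(512e/9+o(1))\,a^{-2}\ln(1/a)$. Below it, the equilibrium is globally asymptotically stable for every set of flows. Above it, a set containing just one long flow makes the equilibrium unstable to arbitrarily small perturbations. We also prove, without taking a limit, that $a(4+\sqrt\beta)\le1$ ensures global asymptotic stability for every set of flows.
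\end{abstract}

\section{Introduction}

A router that takes part in congestion control serves flows whose round trip times (RTTs) may differ by orders of magnitude, and its parameters are fixed before these flows are known. In the Rate Control Protocol (RCP) \cite{ps,thesis}, the router adjusts a common rate in response to the spare capacity, with gain $a$, and to the queue size, with gain $\beta$. The RTTs enter its rule only through their average. A designer therefore needs to know which pairs $(a,\beta)$ are stable for every set of flows.

Valluri \cite{valluri} analyzes two fluid models of RCP. The first, called Model A, has an explicit queue whose dynamics switch when it empties. He removes the switch, assumes a common RTT, and derives the exact region of local stability. This region lies under the curve $(a,\beta)=(\omega\sin\omega,\,\omega^2\cos\omega)$, $0<\omega<\pi/2$, and so within $\beta<a$. Citing packet level simulations and computed phase portraits, he argues that the switch is of minor importance.

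Several other studies bear on this question. Balakrishnan \emph{et al.} \cite{switch} point out that the switch changes the stability region, and compute sufficient conditions for local stability from a switched linear model. Simulations in \cite{thesis} indicate a larger stable region than linearization predicts. Hopf bifurcations of the non-switched model are classified in \cite{amr}, and \cite{piqi} exhibits instability in certain topologies. A small buffer model, in which the queue is a function of the load, is introduced in \cite{krv}. For that model, Voice, Abuthahir and Raina \cite{var} give global stability conditions at one link with arbitrary RTTs. Their result covers Model A when $\beta=0$ and $a<1/2$. For the switched model with $\beta>0$, we know of no earlier global condition that holds for all RTTs, and of no matching obstruction.

We supply both. Put
\begin{equation}\label{eq:B}
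B(a)=\frac{512\,e}{9}\,\frac{\ln(1/a)}{a^2}.
\end{equation}
Our main result, Theorem~\ref{th:sharp}, applies to any fixed $\eta\in(0,1)$ and all sufficiently small $a$. If $0<\beta\le(1-\eta)B(a)$, the switched Model A is globally asymptotically stable for every set of flows. If $\beta\ge(1+\eta)B(a)$, an explicit set of flows makes it unstable. Thus the restriction $\beta<a$ can be relaxed by a factor of order $a^{-3}\ln(1/a)$, and no further. To leading order, the worst case local and global thresholds coincide.

Two explicit conditions are obtained on the way. Theorem~\ref{th:explicit} gives global stability for all RTTs when $\beta>0$ and $a(4+\sqrt\beta)\le1$. At $a=0.1$ this allows $\beta\le36$. It includes the setting $a=0.1$, $\beta=1$ of \cite{ps}, which lies outside the region of \cite{valluri}. Theorem~\ref{th:spread} shows that, for $a\le1/4$, every $\beta>0$ is globally stable if no RTT exceeds an explicit multiple of the average. That multiple is also sharp to leading order as $a\to0$. All of these results concern the deterministic fluid model of one link with constant RTTs.

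Section II describes the model, derives the stability conditions and constructs the unstable example. Section III discusses the results and their limits.

\section{Stability Analysis of the Switched RCP Model}

The equilibrium lies on the switching boundary, so we work directly with the nonlinear equations. A drop in the rate limits how fast the load can later rise above capacity. This limits the queue, which in turn limits the next drop in the rate. We estimate each of these effects.

\subsection{Model A}

A link of capacity $C$ carries $n$ flows with constant RTTs $T_1,\dots,T_n>0$, whose average is $\overline T$. The rate $R$, load $y$ and queue $q$ obey \cite{switch,valluri}
\begin{align*}
\dot R(t)&=\frac{R(t)}{C\overline T}\Big(a\big(C-y(t)\big)-\beta\frac{q(t)}{\overline T}\Big),\\
y(t)&=\sum_{i=1}^n R(t-T_i),
\end{align*}
with $\dot q=y-C$ when $q>0$ and $\dot q=(y-C)^+$ when $q=0$. Here $x^+=\max(x,0)$, and we assume $a,\beta>0$ throughout.

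Measure time in units of $\overline T$, the rate in units of $C/n$, the load in units of $C$ and the queue in units of $C\overline T$. Let $\mu$ be the empirical distribution of the numbers $T_i/\overline T$, let $\tau_{\max}$ be the largest of them, and write $(\mu*g)(t)=\int g(t-\tau)\,d\mu(\tau)$. Set
\[
u=\ln R,\qquad v=1-R,\qquad D=1-y=\mu*v .
\]
The model becomes
\begin{equation}\label{eq:model}
\dot u=aD-\beta q,\qquad
\dot q=\begin{cases}-D,&q>0,\\ (-D)^+,&q=0,\end{cases}
\end{equation}
where $q$ is absolutely continuous and its equation holds almost everywhere. Since $\mu$ has mean one,
\begin{equation}\label{eq:mean}
\dot g\le G\text{ everywhere}\quad\Longrightarrow\quad \mu*g\ge g-G .
\end{equation}

The initial data are a continuous function $u$ on $[-\tau_{\max},0]$ and a number $q(0)\ge0$. For $t\ge t_0$ the queue is given by
\[
q(t)=\max\Big\{q(t_0)-\int_{t_0}^tD,\ \max_{t_0\le t'\le t}\Big(-\int_{t'}^tD\Big)\Big\}.
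\]
By the method of steps, solutions exist for all $t\ge0$, are unique, and depend continuously on the data. Locally uniform limits of solutions are solutions. The equilibrium is $u=q=0$. It is \emph{globally asymptotically stable} if it is Lyapunov stable in the supremum norm and attracts every solution.

\subsubsection{Boundedness}
Since $\dot u\le a$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
y(t)\ge R(t)\int e^{-a\tau}d\mu(\tau)\ge e^{-a}R(t)
\end{equation}
for $t\ge\tau_{\max}$. After that time $\dot u<0$ whenever $u>a$. So $R$ is bounded above and $\dot q$ is bounded.

On an interval where $q\ge2a/\beta$ we have $\dot u\le-a$. After a bounded time in such an interval, $y<1$ and the queue decreases. Hence $q$ is bounded, and so is $\dot u$.

On an interval where $R\le1/2$, we have $D\ge1/2$ after time $\tau_{\max}$. After a further time $2\sup q$, the queue is empty and $u$ increases. Hence $u$ is also bounded below.

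\subsubsection{Complete solutions}
Call a solution \emph{complete} if it is defined on all of $\mathbb R$, with $u$ and $q$ bounded. To prove global asymptotic stability, it suffices to show that the equilibrium is the only complete solution.

Indeed, suppose that some solution does not converge to the equilibrium. By the bounds above and the Arzel\`a--Ascoli theorem, a sequence of its time translates converges to a nonzero complete solution. Suppose instead that the equilibrium is not Lyapunov stable. Then there are $c>0$ and solutions, with initial data tending to zero, that first reach $|u|+q=c$ at times $t_j$. Continuous dependence gives $t_j\to\infty$. A subsequence of the translates by $t_j$ converges on $(-\infty,0]$, and the forward continuation of the limit is again a nonzero complete solution.

For a complete solution, put
\[
M=\sup D,\qquad K=-\inf u,\qquad Q=\sup q .
\]
If $M\le0$, then $q$ is nondecreasing and $-\dot u=a|D|+\beta q$ is integrable. Hence $q\equiv0$, then $D\equiv0$, and finally $R\equiv1$. Our task is therefore to exclude $M>0$. In that case,
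\begin{equation}\label{eq:MK}
0<M\le\sup v=1-e^{-K}\le\min(1,K).
\end{equation}

\subsection{Stability analysis}

Until we construct the unstable example, we assume $a\le1/4$ and consider a complete solution with $M>0$. Put
\[
\rho=1+a/3,\qquad \alpha=a\rho .
\]
We use the fact that a bounded $C^1$ function on $\mathbb R$ approaches its supremum along a sequence on which its derivative tends to zero. Bounding overshoot and undershoot in terms of each other goes back to Wright \cite{wright}. Its combination with (\ref{eq:mean}) is used in \cite{var} for the model without a queue state.

\subsubsection{Overshoot of the rate}
Suppose $\dot R\le G$. Along a sequence on which $R\to\sup R$ and $\dot R\to0$, equation (\ref{eq:model}) gives $\limsup y\le1$. By (\ref{eq:mean}), $y\ge R-G$, so $\sup R\le1+G$.

By (\ref{eq:jensen}), $\dot R\le aR(1-e^{-a}R)\le ae^a/4\le a/3$. Therefore $R\le\rho$, and
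\begin{equation}\label{eq:Rdot}
\dot R\le\alpha D^+-\beta Rq .
\end{equation}
We may now take $G=\alpha M$, which yields
\begin{equation}\label{eq:over}
v\ge-\alpha M,\quad D\ge-\alpha M,\quad D^+\le v+\alpha M .
\end{equation}
In particular $u\le\alpha M$.

While $q>0$, the derivative of $u+aq$ is $-\beta q$. Integrate this from the start of the busy period. If that period extends to $-\infty$, then $q$ is integrable there, and we integrate from a sequence of times tending to $-\infty$ along which $q\to0$. In both cases,
\begin{equation}\label{eq:busy}
u(t)+\beta\int_{t'}^tq\le\alpha M\quad\text{if $q>0$ on $(t',t]$}.
\end{equation}
In particular, $q$ cannot stay above a positive constant on a half-line $(-\infty,t]$.

\subsubsection{Size of the queue}
Write $z=y-1=-D$ and $f=\alpha\,\mu*D^+$. By (\ref{eq:Rdot}),
\begin{equation}\label{eq:zdot}
\dot z\le f-\beta\,\mu*(Rq).
\end{equation}
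Call $s>0$ a \emph{slope bound} if $f(t)\le s$ whenever $z(t)\ge0$. Since $\dot z\le\alpha M$, at such a time $D^+(t-\tau)\le\alpha M\tau$ for all $\tau\ge0$. Hence $\alpha^2M$ is a slope bound.

Let $s$ be any slope bound, and put $\sigma=\sqrt{2q/s}$. Suppose $z(t)>0$, and let $(t_0,t]$ be the maximal interval ending at $t$ on which $z>0$. There $\dot q=z$, and $z(t_0)=0$. If $t_0=-\infty$, values at $t_0$ are read as limits: $q$ is monotone, and $z$ tends to zero because it is integrable and Lipschitz. Integrating $z\dot z\le s\dot q$ gives $z^2\le2sq$. Thus $\dot\sigma\le1$ wherever $q>0$, and at all times
\begin{equation}\label{eq:sigma}
z\le s\sigma,\qquad \sigma(t+\tau)\le\sigma(t)+\tau\quad(\tau\ge0).
\end{equation}

We next use the second term of (\ref{eq:zdot}). When $z(t)>0$, the probability measure $R(t-\tau)\,d\mu(\tau)/y(t)$ has mean at most $\rho$. Also $q(t-\tau)\ge\frac s2((\sigma(t)-\tau)^+)^2$ by (\ref{eq:sigma}). Jensen's inequality and $y(t)>1$ give
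\[
\dot z\le\phi(q):=s-\frac{\beta s}{2}\big((\sqrt{2q/s}-\rho)^+\big)^2 .
\]
Multiplying by $z=\dot q$ and integrating shows that $\int_{q(t_0)}^{q(t)}\phi>0$. As $\phi$ is nonincreasing, it follows that $\int_0^{q(t)}\phi>0$. For $\sigma=\sigma(t)\ge4\rho/3$, this inequality reads
\[
\beta(\sigma-\rho)^3(\sigma+\rho/3)<4\sigma^2 .
\]
In the same range,
\begin{align*}
(\sigma-\rho)^3(\sigma+\tfrac13\rho)&=\sigma^2(\sigma-\tfrac43\rho)^2+\tfrac29\rho^2\sigma^2-\tfrac13\rho^4\\
&\ge\sigma^2(\sigma-\tfrac43\rho)^2 .
\end{align*}
So $\sigma\le\frac43\rho+2/\sqrt\beta$ whenever $z>0$. The queue rises only when $z>0$, and by (\ref{eq:busy}) every time is preceded by arbitrarily small queue values. The bound therefore holds at all times:
\begin{equation}\label{eq:Q}
\sigma\le\frac43\rho+\frac2{\sqrt\beta},\qquad
\beta Q\le2s\Big(1+\frac23\rho\sqrt\beta\Big)^2 .
\end{equation}

\subsubsection{Undershoot of the rate}
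By (\ref{eq:over}), $\dot v\le P:=\alpha^2M+\rho\beta Q$. Hence $D\ge x:=v-P$ by (\ref{eq:mean}). Where $x>0$ we have $R<1$ and $D>0$, so
\[
\dot x\le\beta q,\qquad q\dot q=-qD\le-qx .
\]
Thus both $q$ and $x^2+\beta q^2$ are nonincreasing there. If $x(t)>0$ and $q(t)>0$, then (\ref{eq:busy}) prevents $x$ from being positive on all of $(-\infty,t]$. Going back to the last zero of $x$ gives $x(t)^2+\beta q(t)^2\le\beta Q^2$.

Suppose $X=\sup x>0$. Along a sequence on which $x\to X$ and $\dot x\to0$, we have $\beta q-aD\to0$, so $\liminf\beta q\ge aX$. Therefore $X^2(1+a^2/\beta)\le\beta Q^2$. Since $M\le P+X$, we obtain
\begin{equation}\label{eq:under}
M\le\alpha^2M+\beta Q\Big(\rho+\frac1{\sqrt{a^2+\beta}}\Big).
\end{equation}
This also holds if $X\le0$.

\subsubsection{An explicit condition}
Let $b=\sqrt\beta$. Taking $s=\alpha^2M$ in (\ref{eq:Q}) and using (\ref{eq:under}) gives $E\ge1$, where
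\[
E=a^2\rho^2\Big[1+2\big(1+\tfrac23\rho b\big)^2\Big(\rho+\frac1{\sqrt{a^2+b^2}}\Big)\Big].
\]
We show that $E<1$ if $a(4+b)\le1$. For fixed $b$, $E$ increases with $a$, so we may take $a=1/(4+b)$. By the Cauchy--Schwarz inequality,
\[
\frac{1+\frac43\rho b}{\sqrt{a^2+b^2}}\le\sqrt{a^{-2}+\tfrac{16}9\rho^2}\le\frac\rho a .
\]
The last step uses $\frac{16}9\rho^2a^2\le\frac23a\le\rho^2-1$. Also $b^2/\sqrt{a^2+b^2}\le b$. Hence
\[
E\le a^2\rho^3\big[11+(2+\tfrac{32}9\rho)b+\tfrac89\rho^2b^2\big].
\]
Since $\rho\le13/12$ and $\rho^2b^2\le(1+a)b^2\le b^2+b$, the bracket is less than $12+7b+b^2=(3+b)(4+b)$. Finally,
\[
a^2\rho^3\le\frac{a^2}{1-a}=\frac1{(3+b)(4+b)} .
\]
So $E<1$, which excludes $M>0$ and proves the following.

\begin{theorem}\label{th:explicit}
If $a,\beta>0$ and $a(4+\sqrt\beta)\le1$, the equilibrium of (\ref{eq:model}) is globally asymptotically stable for every number of flows and all RTTs.
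\end{theorem}

\subsection{Impact of long round trip times}

We now separate the long flows from the others. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\ln(1+1/\alpha)-1}{\alpha},\qquad \lambda=\alpha+\frac1\Lambda ,
\end{equation}
and note that $\Lambda>1$. Let $\mu_0$ and $\mu_1$ be the restrictions of $\mu$ to $(0,\Lambda]$ and $(\Lambda,\infty)$. Let $\epsilon$ be the mass of $\mu_1$, and put $f_0=\alpha\,\mu_0*D^+$. We use an exponential comparison of the kind familiar from non-oscillation theory \cite{gl}.

Since $e^{\lambda\Lambda}-1=1/\alpha$, convexity gives $e^{\lambda\tau}-1\le\tau/(\alpha\Lambda)$ on $[0,\Lambda]$. Therefore
\[
\alpha\int(e^{\lambda\tau}-1)\,d\mu_0(\tau)\le\frac1\Lambda=\lambda-\alpha .
\]
Let $S=\sup(f-\lambda D^+)^+$. By (\ref{eq:zdot}), the derivative of $D^+$ is at least $-\lambda D^+-S$ almost everywhere. So, for $\tau\ge0$,
\begin{equation}\label{eq:back}
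D^+(t-\tau)\le e^{\lambda\tau}D^+(t)+\frac S\lambda(e^{\lambda\tau}-1).
\end{equation}
Integration against $\alpha\mu_0$ gives $f_0\le\lambda D^++(1-\alpha/\lambda)S$. Since $f-f_0\le\alpha\epsilon M$, it follows that $S\le(1-\alpha/\lambda)S+\alpha\epsilon M$. Hence
\begin{equation}\label{eq:tail}
S\le\lambda\epsilon M,\qquad f_0\le\lambda D^++\epsilon M/\Lambda .
\end{equation}

If $\epsilon=0$, then $S=0$ and every $s>0$ is a slope bound. Then (\ref{eq:Q}) gives $Q=0$, and (\ref{eq:under}) gives $M\le\alpha^2M$, which is impossible. We have proved the following.

\begin{theorem}\label{th:spread}
Let $0<a\le1/4$, and define $\Lambda$ by (\ref{eq:Lambda}) with $\alpha=a(1+a/3)$. If $T_i\le\Lambda\overline T$ for all $i$, the equilibrium of (\ref{eq:model}) is globally asymptotically stable for every $\beta>0$.
\end{theorem}

For example, at $a=0.1$ every queue gain is stable as long as no RTT exceeds $13$ times the average.

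\subsection{Impact of queue feedback}

We now let $a\to0$ and write $\ell=\ln(1/a)$, so that $\Lambda\sim\ell/a$ and $\lambda\sim a$.

The following picture explains the constant in (\ref{eq:B}), although the proofs do not rely on it. Let the short flows have RTT $m$. The long flows can then make up a fraction $\epsilon\approx(1-m)a/\ell$ of the total. They repeat a rate drop of size $k$ much later, and the link offers the unused capacity to the short flows. As the long flows recover, the load crosses capacity with slope $a\epsilon k/e$. The queue grows for time $m$ before any flow responds, and causes a new drop of size $\beta(a\epsilon k/e)m^3/6$. The product $m^3(1-m)$ is largest at $m=3/4$, where the new drop equals $k\beta/B(a)$.

\subsubsection{Below the threshold}
Fix $\eta\in(0,1)$ and let $\beta\le(1-\eta)B(a)$. In this part, all $O$ and $o$ estimates are as $a\to0$, uniformly in $\beta$, $\mu$ and the complete solution.

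By Theorem~\ref{th:explicit} we may assume $\sqrt\beta>1/a-4$. For small $a$, (\ref{eq:Q}) then gives $\sigma\le2$. With the slope bound $\alpha^2M$, we get
\begin{equation}\label{eq:small}
z\le2\alpha^2M,\qquad Q\le2\alpha^2M .
\end{equation}
Put $m=\int\tau\,d\mu_0(\tau)\in(0,1]$. Since $\mu$ has mean one,
\begin{equation}\label{eq:budget}
\epsilon\le(1-m)/\Lambda .
\end{equation}

\paragraph{The averaged deficit}
Define
\[
(Ag)(t)=\lambda\int_0^\infty e^{-\lambda\tau}g(t-\tau)\,d\tau,\qquad I=AD .
\]
We bound $I(t)$ in three cases.

If $D(t)\le0$, then (\ref{eq:back}) and (\ref{eq:tail}) give
\[
D^+(t-\tau)\le M\min(1,\epsilon e^{\lambda\tau})\le M\sqrt\epsilon\,e^{\lambda\tau/2},
\]
so $I(t)\le2\sqrt\epsilon M$.

If $D(t)>0$ and $q(t)>0$, then $D$ has a last zero $t_0<t$. Otherwise $q\ge q(t)$ on $(-\infty,t]$, contrary to (\ref{eq:busy}). The queue is positive on $[t_0,t]$, so $\int_{t_0}^tD\le Q$. In both of these cases, therefore,
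\[
I(t)\le I_0:=2\sqrt\epsilon M+\lambda Q=o(K),
\]
where we used (\ref{eq:MK}), (\ref{eq:small}) and (\ref{eq:budget}).

In the remaining case, let $t_0$ be the supremum of the earlier times at which $D\le0$ or $q>0$. Either $t_0=-\infty$, or $I(t_0)\le I_0$ by continuity. On $(t_0,t]$ the queue is empty. There, by (\ref{eq:over}) and $v\le-u$, the function $w=\alpha M-u$ satisfies
\[
0<D\le w\le K+\alpha M,\qquad \dot w=-aD\ge-\lambda w .
\]
Hence $e^{-\lambda(t-t')}\le w(t)/w(t')$ for $t'\in(t_0,t]$, and
\begin{align*}
I(t)&\le I_0+\frac\lambda a\int_{t_0}^t\frac{w(t)}{w(t')}\big(-\dot w(t')\big)\,dt'\\
&\le I_0+\frac\lambda a\,w(t)\ln\frac{K+\alpha M}{w(t)}\\
&\le I_0+\frac\lambda a\,\frac{K+\alpha M}e .
\end{align*}

Since $|v|\le K$, the derivative $\lambda(v-Av)$ of $Av$ is at most $2\lambda K$. As $I=\mu*Av$, (\ref{eq:mean}) gives $Av\le I+2\lambda K$. Thus
\begin{equation}\label{eq:avg}
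\sup Av\le(1/e+o(1))K .
\end{equation}

\paragraph{The sharp slope bound}
Since $D^+=-z+z^+$, (\ref{eq:tail}), (\ref{eq:small}) and (\ref{eq:budget}) give $f_0\le-\lambda z+\zeta$, where
\[
\zeta=2\lambda\alpha^2M+M/\Lambda^2=o(a^2K/\ell).
\]
By (\ref{eq:Rdot}), $\dot z\le f_0-\mu_1*\dot v$, so $\dot z+\lambda z\le\zeta-\mu_1*\dot v$. Apply $A$ and use $A\dot g=\lambda(g-Ag)$ to obtain
\[
\lambda z\le\zeta-\lambda\,\mu_1*(v-Av).
\]
Whenever $z\ge0$, we therefore have $\mu_1*v\le\zeta/\lambda+\epsilon\sup Av$ and $f_0\le\zeta$. At such times, (\ref{eq:over}) gives
\[
f=f_0+\alpha\,\mu_1*D^+\le2\zeta+\alpha\epsilon(\sup Av+\alpha M).
\]
By (\ref{eq:budget}) and (\ref{eq:avg}), there is a slope bound
\begin{equation}\label{eq:slope}
s=\frac{a^2K}{e\ell}\big(1-m+o(1)\big).
\end{equation}
We now define $\sigma$ using this $s$.

\paragraph{The depth of a drop}
Put $\delta=a^{1/4}$ and $\theta=m/(1-2\delta)$. Markov's inequality for $\mu_0$ gives $\mu((0,\theta])\ge2\delta-\epsilon\ge\delta$.

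Take any $t^*$ with $u(t^*)<-\delta M$. Such times exist because $K\ge M$. Let $(t_1,t^*]$ be the maximal interval ending at $t^*$ on which $u<-\delta M$. There $v\ge\delta M/2$. By (\ref{eq:over}), for $t_1+\theta\le t\le t^*$,
\[
D(t)\ge\delta^2M/2-\alpha M\ge\Delta:=\delta^2M/4 .
\]
The time $t_1$ is finite. Otherwise boundedness of $q$ would force $q=0$, and then $\dot u\ge a\Delta$, on a half-line.

Between $t_1+\theta$ and $t^*$, the queue drains at rate at least $\Delta$ until it is empty. Its integral there is at most $Q^2/(2\Delta)$. Integrating (\ref{eq:model}) from $t_1$ gives
\[
-u(t^*)\le\delta M+a\alpha M\theta+\frac{\beta Q^2}{2\Delta}+\beta\int_{t_1}^{t_1+\theta}q .
\]
The third term is $O(\ell a^{3/2}M)$ by (\ref{eq:small}), so the first three terms are $o(K)$.

Let $c^3=\beta s/6=O(K)$ and $\sigma_1=\sigma(t_1)$. By (\ref{eq:sigma}), the last term is at most $c^3(\sigma_1+\theta)^3$. Again by (\ref{eq:sigma}), $\sigma(t_1-\tau)\ge\sigma_1-\tau>0$ for $0\le\tau<\sigma_1$. Hence (\ref{eq:busy}) gives
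\[
c^3\sigma_1^3\le\beta\int_{t_1-\sigma_1}^{t_1}q\le(\alpha+\delta)M=o(K).
\]
It follows that $c^3(\sigma_1+\theta)^3=c^3\theta^3+o(K)$. Let $u(t^*)$ approach $-K$, divide by $K$, and use (\ref{eq:slope}). Since $m^3(1-m)\le27/256$,
\[
1\le\frac{\beta a^2}{6e\ell}\,m^3(1-m)+o(1)\le\frac{\beta}{B(a)}+o(1).
\]
For small $a$ this contradicts $\beta\le(1-\eta)B(a)$. So the equilibrium is the only complete solution, and it is globally asymptotically stable.

\subsubsection{Above the threshold}
Now let $\beta\ge(1+\eta)B(a)$, and put
\begin{equation}\label{eq:example}
n=\Big\lceil\frac{4(\ell+2\ln\ell)}a\Big\rceil,\quad h=\frac34,\quad L=\frac{n+3}4 .
\end{equation}
Take $n-1$ flows with RTT $h$ and one flow with RTT $L$. The average RTT is one. With $\epsilon=1/n$,
\begin{gather*}
D(t)=(1-\epsilon)v(t-h)+\epsilon v(t-L),\\
\dot v=R(\beta q-aD),
\end{gather*}
and
\begin{equation}\label{eq:scales}
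\epsilon\sim\frac a{4\ell},\qquad aL\sim\ell,\qquad e^{-aL}\sim\frac{4\epsilon}\ell .
\end{equation}

Say that a solution has a \emph{dip of size $k>0$} at a given time if, with time measured from that instant, $q(0)=0$, $v(0)=k$ and
\begin{align}
v&\ge k&&\text{on }[-h,0],\label{eq:d1}\\
-\epsilon k\le v&\le2k&&\text{on }[-L,0],\label{eq:d2}\\
|v(t)|&\le\ell ke^{-a(L+t)}&&\text{on }[-L,-3].\label{eq:d3}
\end{align}
There are initial data with a dip arbitrarily close to the equilibrium. For instance, let $v$ be zero on $[-L,-3]$, linear on $[-3,-1]$ and equal to $k$ on $[-1,0]$.

Suppose that a solution has a dip of size $k$ at time $0$, and that $|v|\le\chi$ at all times. We show that, if $a$ and $\chi$ are small enough in terms of $\eta$, it later has a dip of size at least $(1+\eta/2)k$. In this part, $O$ and $o$ estimates are as $a+\chi\to0$, uniformly in $\beta$ and the solution. In particular, $R=1+o(1)$ and $k=o(1)$.

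\paragraph{Recovery}
Let $t_1$ be the first zero of $D$ after time $0$, or $\infty$ if there is none. On $[0,h]$ we have $k/2\le D\le2k$, so $t_1>h$. Up to time $t_1$ the queue is empty and $\dot v=-aRD$. Thus $v=(1+O(a))k$ on $[0,h]$.

Suppose $\frac12\le e^{at}v(t)/k\le2$ on $[0,t']$, where $h\le t'\le\min(t_1,L-3)$. By (\ref{eq:d3}) and (\ref{eq:scales}), $\epsilon|v(t-L)|=O(a)v(t)$ there. So $D=O(v)$ and $\dot v=O(av)$ on $[0,t']$. On $[h,t']$ it follows that $D=(1+O(a))v>0$ and
\[
\dot v/v=-a+O(a^2)+O(ake^{-at}).
\]
Integration gives $\ln(e^{at}v/k)=O(a+a^2L+k)=o(1)$, which improves the assumed bounds. By continuity, $t_1>L-3$ and
\begin{equation}\label{eq:decay}
v(t)=(1+o(1))ke^{-at}
\end{equation}
on $[0,L-3]$. The same formula holds for $D$ on $[h,L-3]$.

\paragraph{Return of the long flow}
Put $t_2=\min(t_1,L+2/a)$. On $[L-3,t_2]$, (\ref{eq:d2}) and (\ref{eq:decay}) give
\[
|\dot v(t)|\le2a\big(|v(t-h)|+2\epsilon k\big).
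\]
On $[L-3-h,L-3]$ we have $v=o(\epsilon k)$. By Gronwall's inequality, $v=O(\epsilon k)$ and $\dot v=O(a\epsilon k)$ on $[L-3,t_2]$.

Since $a\epsilon=o(e^{-aL})$, formula (\ref{eq:decay}) extends to $[L-3,\min(t_1,L)]$. On that interval $D(t)\ge(1-\epsilon)v(t-h)-\epsilon^2k>0$. Hence $t_1>L$, and (\ref{eq:decay}) holds on $[0,L]$.

For $t=L+\xi/a\in[L,t_2]$, put $g(\xi)=v(t)/(\epsilon k)$. The preceding estimates give $g(0)=o(1)$ and
\[
\frac D{\epsilon k}=g+e^{-\xi}+o(1),\qquad g'=-g-e^{-\xi}+o(1).
\]
As $0\le\xi\le2$, integration yields
\begin{equation}\label{eq:echo}
g=-\xi e^{-\xi}+o(1),\quad \frac D{\epsilon k}=(1-\xi)e^{-\xi}+o(1).
\end{equation}
Since $D\ge0$ up to $t_1$, we conclude that $t_2=t_1=L+(1+o(1))/a$. Moreover, $|v|\le\epsilon k$ on $[L,t_1]$.

\paragraph{Growth of the queue}
For $t\in[t_1,t_1+h]$, both $t-h$ and $t-L$ lie in $[0,t_1]$, where the queue is empty. Hence
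\[
\dot y(t)=a(1-\epsilon)(RD)(t-h)+a\epsilon(RD)(t-L).
\]
Here $D(t-h)=o(\epsilon k)$ by (\ref{eq:echo}), and $D(t-L)=(1/e+o(1))k$ by (\ref{eq:decay}). So $\dot y=(1+o(1))a\epsilon k/e$, and
\[
q(t)=(1+o(1))\frac{a\epsilon k}{2e}(t-t_1)^2 .
\]
On this interval $\dot v\ge R\beta q\ge0$. Since $a\epsilon h^3/(6e)\sim1/B(a)$,
\begin{align*}
v(t_1+h)&\ge-\epsilon k+(1-o(1))\frac{\beta a\epsilon h^3}{6e}k\\
&\ge(1+\eta-o(1))k .
\end{align*}

\paragraph{The next dip}
For $t\in[t_1+h,t_1+3]$, let $\bar v(t)\ge k$ be the maximum of $v$ on $[t_1+h,t]$. Then $v(t-h)\le\bar v(t)$ and $0<v(t-L)\le k$. So $D\le\bar v$ and $\dot v\ge-2a\bar v$. Integrating from the time of the maximum gives
\begin{equation}\label{eq:hold}
v(t)\ge(1-6a)\bar v(t)\ge(1+\eta/2)k .
\end{equation}
On $[t_1,t_1+2h]$ we have $D\ge-\epsilon k$, so $q(t_1+2h)\le2\epsilon k$. On $[t_1+2h,t_1+3]$ we have $D\ge k/2$. The queue is therefore empty, and $v$ is decreasing, on $[t_1+2,t_1+3]$.

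We check that there is a dip of size $k'=v(t_1+3)\ge(1+\eta/2)k$ at time $t_1+3$. We have just shown that the queue is empty and that (\ref{eq:d1}) holds. The new history interval lies in $[0,t_1+3]$. There $-\epsilon k\le v\le2k'$, by (\ref{eq:decay}), (\ref{eq:echo}), (\ref{eq:hold}) and monotonicity on $[t_1,t_1+h]$. This gives (\ref{eq:d2}). For $t\in[t_1+3-L,t_1]$, the bound required in (\ref{eq:d3}) is
\[
\ell k'e^{-a(L+t-t_1-3)}\ge\ell ke^{-a\min(t,L)} .
\]
For $t\le L$ this exceeds $|v(t)|$ by (\ref{eq:decay}). For $t\ge L$ it does so because $|v|\le\epsilon k$ and $\ell e^{-aL}\sim4\epsilon$.

Repeating the argument gives dips of size at least $(1+\eta/2)^jk$ for every $j$, contrary to $|v|\le\chi$. So every solution that starts with a dip, however small, reaches $|R-1|>\chi$. Together with the stability proof, this establishes our main result.

\begin{theorem}\label{th:sharp}
For every $\eta\in(0,1)$ there is $a_0>0$ such that the following hold for $0<a<a_0$, with $B(a)$ as in (\ref{eq:B}).
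\begin{enumerate}
\item If $0<\beta\le(1-\eta)B(a)$, the equilibrium of (\ref{eq:model}) is globally asymptotically stable for every number of flows and all RTTs.
\item If $\beta\ge(1+\eta)B(a)$, the equilibrium is not Lyapunov stable for the flows specified by (\ref{eq:example}).
\end{enumerate}
\end{theorem}

The example has $L\sim\Lambda$. Hence the bound on the RTTs in Theorem~\ref{th:spread} is also optimal to leading order as $a\to0$.

\section{Conclusions}

For the switched fluid model of RCP at one link, the largest queue gain up to which stability holds for all RTTs is asymptotic to $(512e/9)\,a^{-2}\ln(1/a)$ as $a\to0$. This is true for both local and global stability. The limit is attained when a single flow accounts for a quarter of the sum of the RTTs. The non-switched model already fails at $\beta=a$ with a common RTT, so at small rate gains the switch determines how much queue feedback the fluid model can tolerate.

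These results do not contradict the packet level oscillations discussed in \cite{krv,valluri}, which involve random traffic and a larger rate gain. Nor do they recommend a large $\beta$ in practice. The threshold is asymptotic: we have not computed $a_0$, and our stability conditions do not cover $a>1/4$. It remains open to find the exact threshold at fixed $a$, and to decide whether the growing dips of our example settle on a limit cycle.

\end{document}
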